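# How Much Over-parameterization Is Needed When the Data Can React?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Cao, Zou and Gu (2021) proved that online SGD learns separable data with deep ReLU networks of polylogarithmic width. Their argument tolerates any sequence of examples that is fixed before the weights are drawn. We ask what happens when the source of the examples sees the network's predictions, and we find that the answer depends on their precision. If the source sees predicted labels, polylogarithmic width still gives polylogarithmically many mistakes. If it sees exact predicted probabilities, then over $n$ rounds in dimension $d$, width $\min\{n,d\}$ is necessary and sufficient for a vanishing error rate, up to logarithmic factors. For the lower bound we construct, at every fixed depth, a source of linearly separable examples that stops a network of width $m$ from learning, permanently, within $O(m\log m)$ rounds. It never sees the weights and needs only $O(\log m)$ bits of each prediction.

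## 1 Introduction

Near a Gaussian initialization, the training of a wide network is governed by the neural tangent kernel (NTK) (Jacot et al., 2018). Early guarantees in this regime needed a width polynomial in the number $n$ of examples (Allen-Zhu et al., 2019; Cao and Gu, 2019). Under a margin condition, Ji and Telgarsky (2020) reduced the width to $\mathrm{polylog}(n)$ for two layers. Z. Chen et al. (2021) did so at every depth, by comparing SGD with the neural tangent random feature (NTRF) class. These widths do not depend on the input dimension $d$.

The SGD analysis of Z. Chen et al. rests on a deterministic regret inequality, so it bounds the number of mistakes even when the examples are not identically distributed. Randomness enters through a union bound over the $n$ inputs, which must be independent of the initialization. That independence fails when inputs are generated in response to the model's outputs, and so we ask:

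*How wide must the network be if each example may depend on the network's earlier predictions?*

One can avoid the independence assumption by covering the whole sphere, at the price of a width polynomial in $d$ (Gao et al., 2019). In this way X. Chen et al. (2021) obtained agnostic regret bounds for projected gradient descent, at a width growing as $d^{3/2}$. Daniely et al. (2025) give mistake bounds for classes of networks, but do not analyze SGD. To our knowledge, it was not known whether adaptivity really costs any width.

Suppose that the source sees each predicted probability rounded to a multiple of $1/q$. Our contributions are as follows.

- **Sufficient width.** Let $N=\min\{q^2,n,d\}$. At width $\tilde O(N)$, SGD makes $\tilde O(\sqrt N)$ mistakes on data with an NTK margin. For $q=1$, this extends the polylogarithmic guarantee to every source that sees predicted labels.
- **Necessary width.** Below width $\tilde\Omega(\min\{q^c,n,d\})$, a source of linearly separable data can make SGD fail permanently. For exact probabilities this matches the upper bound up to logarithms.
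- **Necessary mistakes.** For exact probabilities, $\Omega(\sqrt{n\wedge d})$ mistakes can be forced at all sufficiently large widths.

**Table 1.** Guarantees for online training. Depth and margin are constant. The row for resolution $q$ assumes $n,d\ge q^2$.

| | The source sees | Width | Mistakes | Network |
|---|---|---|---|---|
| Ji and Telgarsky (2020) | nothing | $\mathrm{polylog}(n)$ | $\tilde O(1)$ | Shallow |
| Z. Chen et al. (2021) | nothing | $\mathrm{polylog}(n)$ | $\tilde O(1)$ | Deep |
| X. Chen et al. (2021) | everything | $\tilde O(d^{3/2})$ | regret $\tilde O(\sqrt n+nm^{-1/6})$ | Deep |
| **This paper** | labels | $\mathrm{polylog}(n)$ | $\tilde O(1)$ | Deep |
| **This paper** | resolution $q$ | between $q^{\Omega(1)}$ and $\tilde O(q^2)$ | $\tilde O(q)$ | Deep |
| **This paper** | exact probabilities | $\tilde\Theta(n\wedge d)$ | $\tilde O(\sqrt{n\wedge d})$ | Deep |

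**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or a collection of matrices. The spectral norm is $\|\cdot\|_2$. The vector $|z|$ is the entrywise absolute value of $z$, and $a\wedge b=\min\{a,b\}$. The positive constants $c,C$ may change between occurrences. They are absolute in the upper bounds. In the lower bounds they may depend on the depth $L$ and the step size parameter $\theta$.

## 2 Preliminaries on learning from adaptive data

**Neural network function.** We use the model of Z. Chen et al. (2021), with depth $L\ge2$, width $m$ and $\sigma(t)=\max\{t,0\}$:
$$h_0=x,\qquad z_l=W_lh_{l-1},\quad h_l=\sigma(z_l)\quad(l<L),\qquad f_W(x)=\sqrt m\,W_Lh_{L-1}.$$
The entries of $W^{(0)}$ are independent, with law $N(0,2/m)$ for $l<L$ and $N(0,1/m)$ for $l=L$.

Define the gates $D_l=\mathrm{diag}(\mathbf 1\{z_l>0\})$ and the backward vectors $b_L=1$, $b_l=D_lW_{l+1}^\top b_{l+1}$. The normalized gradient is
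$$\Phi_W(x)=m^{-1/2}\nabla_Wf_W(x)=(b_lh_{l-1}^\top)_{l=1}^L .$$
We write $f_0,\Phi_0$ when $W=W^{(0)}$. Along a segment in weight space the gates change finitely often, so
$$f_{W+U}(x)-f_W(x)=\sqrt m\int_0^1\langle\Phi_{W+tU}(x),U\rangle\,dt. \tag{1}$$

**Algorithm.** We train all layers by online SGD on the cross-entropy loss. The step size is $\theta/m$ with $0<\theta\le1/L$. In round $t$, given a unit vector $x_t$ and a label $y_t\in\{\pm1\}$, set
$$s_t=f_{W^{(t-1)}}(x_t),\qquad g_t=\frac1{1+e^{y_ts_t}},\qquad W^{(t)}=W^{(t-1)}+\frac{\theta g_ty_t}{\sqrt m}\,\Phi_{W^{(t-1)}}(x_t).$$
We call $s_t$ the *score*. Round $t$ is a *mistake* if $y_ts_t\le0$. There are at most $2\sum_tg_t$ mistakes.

**Data source.** After round $t$, a *source of resolution $q$* receives the predicted probability $1/(1+e^{-s_t})$, rounded to a nearest multiple of $1/q$ by a fixed rule. Thus $q=1$ reveals the predicted label and $q=\infty$ reveals the score. The source chooses each example from a fixed set $\mathcal Z$, as a function of the earlier feedback and of its own randomness.

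**Kernel and margin.** Let $\kappa(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$, and define
$$\Sigma_1(\rho)=\Theta_1(\rho)=\rho,\qquad \Sigma_{l+1}=\kappa(\Sigma_l),\qquad \Theta_{l+1}=\Theta_l\,\kappa'(\Sigma_l)+\Sigma_{l+1}.$$
Put $\Sigma=\Sigma_L$. The NTK of this parameterization is $K=(\Theta_L+\Sigma_L)/2$ (Cao and Gu, 2019), and $K(1)=(L+1)/2$.

A sequence of examples has *margin* $\gamma\in(0,1]$ if
$$\sum_{i,j}p_ip_jy_iy_jK(\langle x_i,x_j\rangle)\ge\gamma^2\qquad\text{for every probability vector }p.$$
This is the dual form of separability by a function of unit kernel norm, and it does not involve $W^{(0)}$. A set has margin $\gamma$ if all finite sequences from it do.

Our lower bounds use only the linearly separable set
$$\mathcal Z_0=\{(x,y):\|x\|=1,\ y\langle e_0,x\rangle\ge1/4\},$$
where $e_0$ is a coordinate vector. The Taylor coefficients of $K$ are nonnegative, and the linear one is at least $\Sigma'(0)\ge2^{1-L}$. Hence $\mathcal Z_0$ has margin $2^{-(L+3)/2}$ in every dimension.

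## 3 Main theory

### 3.1 Sufficient width

**Theorem 3.1.** *Let $\mathcal Z$ have margin $\gamma$ and let $\delta\in(0,1)$. Put $N=\min\{q^2,n,d\}$ and $\Lambda=\log(2mn/\delta)$. There is an absolute constant $C$ such that, if*
$$m\ge N\Big(\frac{C\Lambda}{\theta\gamma}\Big)^{C},$$
*then against any source of resolution $q$, with probability at least $1-\delta$, SGD makes at most*
$$\frac{C\sqrt N\,\Lambda}{\theta^2\gamma^2}$$
*mistakes in $n$ rounds.*

For $q=1$ and $\theta=1/L$, the bound is $\tilde O(L^2/\gamma^2)$ at polylogarithmic width. This is the order that Z. Chen et al. (2021) obtain for data independent of the initialization. The width also remains polylogarithmic when probabilities are reported to any fixed number of decimal places.

### 3.2 Necessary width

**Theorem 3.2.** *Fix $L\ge2$ and $\theta\in(0,1/L]$. There is a constant $C$ with the following property. If $d\ge26m$ and $m^C\le q\le\infty$, then there is a deterministic source with values in $\mathcal Z_0$ such that, with probability $1-o(1)$ as $m\to\infty$,*
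$$s_t=0,\qquad W^{(t)}=W^{(t-1)},\qquad y_{t+1}=-y_t\qquad\text{for all }t\ge Cm\log m.$$

Every late round is a mistake and has loss $\log2$. Since the labels alternate, assigning a fixed label to the score $0$ would still misclassify half of these rounds.

In particular, for large $m\le c\min\{q^c,\ n/\log n,\ d\}$, SGD makes at least $n/2$ mistakes. Together with Theorem 3.1, this shows that **with exact feedback, the width needed for a vanishing error rate is $\tilde\Theta(n\wedge d)$**. By comparison, the perceptron makes at most 16 mistakes on $\mathcal Z_0$ against any source (Novikoff, 1962).

The source works by finding inputs that switch off the whole first layer. Brutzkus et al. (2018) used such inputs to show failure at logarithmic width, where they occur by chance. Li et al. (2026) induce dying neurons experimentally, with access to the weights. Extraction attacks (Carlini et al., 2020) recover the parameters of a frozen network. Here every query is also a training step, and the $O(m\log m)$ queries are far fewer than the $\Theta(m^2)$ weights involved. In spirit, the result is closest to the attack of Hardt and Woodruff (2013) on linear sketches.

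Further widening does not remove the factor $\sqrt N$ from Theorem 3.1.

**Theorem 3.3.** *Fix $L\ge2$ and $\theta\in(0,1/L]$. There are $c,C>0$ with the following property. If $N'=\min\{q^c,n,d\}\ge C$ and $m\ge(N')^C$, then some source with values in $\mathcal Z_0$ forces at least $c\sqrt{N'}$ mistakes with probability at least $1-C/N'$.*

## 4 Discussion on the NTRF class

An adaptive source can choose inputs on which $f_0$ is confidently wrong. The NTRF class must then have a larger radius in order to correct $f_0$. The next definition measures this effect.

**Definition 4.1.** Let $R\ge\log(en)/\gamma$. For a sequence $(x_t,y_t)_{t\le n}$ and a probability vector $p$, put $\Phi_p=\sum_tp_ty_t\Phi_0(x_t)$. The sequence is *$R$-regular* if, for all $t$ and $p$:

- **(R1)** $\|\Phi_0(x_t)\|^2\le L$ and $\|\Phi_p\|\ge\gamma/2$.
- **(R2)** $\sum_ip_iy_if_0(x_i)\ge-R\|\Phi_p\|$.
- **(R3)** $\|\Phi_W(x_t)-\Phi_0(x_t)\|\le\gamma/32$ whenever $\|W-W^{(0)}\|\le25R/\sqrt m$.

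By the minimax theorem, (R2) says that some NTRF function $f_0+\langle\Phi_0,U\rangle$ with $\|U\|\le R$ has nonnegative margin on every example. Both propositions below assume
$$m\ge R^2\,(CL\log m/\gamma)^C. \tag{2}$$

### 4.1 One sequence at very high confidence

**Proposition 4.2.** *Fix a sequence of $n$ examples with margin $\gamma$. Let $u\ge1$ and $R=C(\sqrt u+\log(en)/\gamma)$. Under (2), the sequence is $R$-regular with probability at least $1-e^{-u}$.*

By a union bound, a source that chooses among $2^b$ fixed sequences increases the radius by only $O(\sqrt b)$. This increase is not multiplied by $1/\gamma$, which is why Theorem 3.1 retains the rate $\gamma^{-2}$.

### 4.2 All sequences at once

**Proposition 4.3.** *Let $R=C\sqrt d\,\Lambda/\gamma$. Under (2), with probability at least $1-\delta$, every sequence of $n$ examples with margin $\gamma$ is $R$-regular.*

This covers even a source that knows the weights.

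## 5 Proof sketch of the main theory

### 5.1 A key technical lemma

**Lemma 5.1.** *On an $R$-regular sequence, SGD satisfies*
$$\max_{t\le n}\|W^{(t)}-W^{(0)}\|\le\frac{25R}{\sqrt m},\qquad \sum_{t\le n}g_t\le\frac{100R}{\theta\gamma}.$$

The corresponding lemma of Z. Chen et al. (2021) needs a bounded linearization error, which costs width $\tilde O(R^8)$. With $R\approx\sqrt N$, that would be $N^4$. Lemma 5.1 uses a two-sided estimate in the style of the perceptron proof and allows an error of order $\gamma R$. This brings the width down to (2), which is linear in $N$.

For Theorem 3.1, call a round *informative* if the feedback differs from $(1+y_t)/2$. Few informative rounds leave the source few possible sequences. The radius is then small, so the cumulative loss is small, and this in turn permits few informative rounds. Counting transcripts in this way comes from adaptive data analysis and robust streaming (Blum and Hardt, 2015; Dwork et al., 2015; Ben-Eliezer et al., 2020).

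### 5.2 Proof sketch of Theorem 3.2

The source proceeds in three phases.

1. **Freeze the network.** Using $O(\log^2m)$ examples, it finds an input $\bar x$ such that both $\bar x$ and $-\bar x$ are classified correctly with scores of order $\log m$. Training near these inputs barely changes the weights. This phase adapts the boosting attack of Blum and Hardt (2015).
2. **Measure the speed of learning.** Presenting $x$ twice reveals $\|\Phi_W(x)\|^2$. Near $\bar x$ and near $-\bar x$, this is a quadratic function of $x$. Each first-layer neuron is active at exactly one of the two points. The two quadratics therefore combine into a well-conditioned least-squares objective for the equation $W_1v=|W_1\bar x|$. The source solves it with $O(\log m)$ gradient evaluations, each costing $O(m)$ rounds.
3. **Switch off the first layer.** The inputs $\pm\bar x-2v$ have opposite labels, and all their first-layer preactivations are negative.

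## 6 Conclusion

Polylogarithmic width survives adaptivity when the source sees labels or coarsely rounded probabilities. When it sees precise probabilities, the width must be nearly linear in $n\wedge d$, and that much is enough. We have not determined the exact exponent of $q$ at intermediate resolutions, or the dependence of the lower bound on the depth.

## A Proof of Main Theorems

We repeatedly use the following standard fact. For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt b-\sqrt a-t,\ \sqrt b+\sqrt a+t]$ with probability at least $1-2e^{-t^2/2}$.

### A.1 Proof of Theorem 3.1

Condition on the randomness of the source. It is then a deterministic map from feedback histories to $\mathcal Z$. In each case below, (2) follows from the assumed width and from $L\le1/\theta$.

**Case $N=q^2$.** The predicted probability is at distance $g_t$ from $(1+y_t)/2$. Hence an informative round has $g_t\ge1/(2q)$.

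Let $B=\lceil C_1q^2\Lambda/(\theta\gamma)^2\rceil$, where $C_1$ is a large constant. Consider all lists of at most $B$ rounds, each with a feedback value. There are at most $(3nq)^B$ of them. Each list generates a sequence of $n$ examples: give the source the listed value in a listed round, and $(1+y_t)/2$ in every other round. These sequences do not depend on $W^{(0)}$.

Apply Proposition 4.2 with $u=B\log(3nq)+\log(1/\delta)\le4B\Lambda$. With probability at least $1-\delta$, all these sequences are $R$-regular, with $R\le C\sqrt{B\Lambda}$.

Stop the actual run at its $B$-th informative round, or at round $n$ if there is no such round. Up to that time, its examples agree with one of the generated sequences. By Lemma 5.1, the number of informative rounds up to that time is at most
$$2q\cdot\frac{100R}{\theta\gamma}\le\frac{Cq\sqrt{B\Lambda}}{\theta\gamma}<B,$$
provided $C_1$ is large. So the run is not stopped early. It makes at most $200R/(\theta\gamma)\le Cq\Lambda/(\theta\gamma)^2$ mistakes.

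**Case $N=d$.** Proposition 4.3 and Lemma 5.1 give at most $C\sqrt d\,\Lambda/(\theta\gamma^2)$ mistakes, simultaneously for all sequences with margin $\gamma$.

**Case $N=n<d$.** Apply Gram–Schmidt as the inputs arrive. This gives orthonormal $v_1,\dots,v_n$ with $x_t\in\mathrm{span}(v_1,\dots,v_t)$. If $x_t$ adds no new direction, choose $v_t$ by a fixed rule.

Each update of $W_1$ has the form $b\,x_i^\top$. Hence the first $t-1$ scores, and therefore $v_t$, are determined by the initial upper layers and by $W_1^{(0)}v_1,\dots,W_1^{(0)}v_{t-1}$. Given these, $W_1^{(0)}v_t$ has law $N(0,2I/m)$, by rotational invariance.

Let $V=[v_1,\dots,v_n]$. Then $W_1^{(0)}V$ is a correctly initialized $m\times n$ first layer, independent of the other layers. SGD on that network with inputs $V^\top x_t$ produces the same scores as the actual run. These inputs have the same inner products as the $x_t$, so the previous case applies in dimension $n$. ∎

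### A.2 Proof of Theorem 3.2

Let $e_0,e_1,\dots,e_k,e_*$ be distinct coordinate vectors. For $i\le k$ and $\xi\in\{\pm1\}^k$, define
$$x_i^\pm=\frac{e_0\pm e_i}{\sqrt2},\qquad x_\xi=\frac12\Big(e_0+\frac1{\sqrt k}\sum_{i=1}^k\xi_ie_i+\sqrt2\,e_*\Big).$$
The *first phase* presents the $2k$ examples $(x_i^\pm,+1)$. Write $\bar W=W^{(2k)}$ and $\mu=m^{-L-4}$. We need three lemmas, which are proved in Appendix C.

**Lemma A.1.** *Let $k\ge C$, $d\ge k+2$ and $m,q\ge k^C$. From the feedback of the first phase, the source can compute a vector $\xi$ such that, with probability at least $1-C/k$:*

1. $\|\bar W-W^{(0)}\|\le Cm^{-1/2}\log k$;
2. *$c\sqrt k\le yy'f_{\bar W}(y\,x_{y'\xi})\le C\sqrt k$ for all $y,y'\in\{\pm1\}$;*
3. *$\|\Phi_W(x_{-\xi})\|\le2\sqrt L$ whenever $\|W-W^{(0)}\|\le m^{-1/4}$.*

**Lemma A.2.** *Fix $A>0$. Let $k=\lceil A\log^2m\rceil$ and $\bar x=x_\xi$, with $\xi$ from Lemma A.1. With probability $1-o(1)$, we have $\|\bar W_1\bar x\|\le2$ and $\|\bar W_l\|_2\le5$ for $l\ge2$. Moreover, at both inputs $\pm\bar x$, the network $\bar W$ has $\|b_2\|\ge1/2$, and all its hidden preactivations have absolute value at least $\mu$.*

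**Lemma A.3.** *Let $z\in\mathbb R^m$ have nonzero entries and $\|z\|\le2$, and put $E_y=\mathrm{diag}(\mathbf 1\{yz>0\})$ for $y=\pm1$. Let $M\in\mathbb R^{m\times25m}$ have singular values in $[4,10]$ and a first column of norm at most $2$. Suppose that $0\le\beta_y\le C_0$ and $E_y/4\preceq H_y\preceq C_0E_y$, and define*
$$\Psi_y(w)=\beta_y(1+\|w\|^2)+(yz+Mw)^\top H_y(yz+Mw).$$
*There is a constant $A_1=A_1(L,C_0)\ge L+5$ such that the following holds for large $m$. A deterministic algorithm, using $O(m\log m)$ evaluations of $\Psi_{\pm1}$ on the ball $\|w\|\le\mu/m$, each with error at most $m^{-A_1}$, finds a vector $v$ with*
$$\|v\|\le3/4,\qquad \big\|Mv-|z|\big\|\le\mu/8.$$

*Proof of Theorem 3.2.* Run the first phase with $k=\lceil A\log^2m\rceil$, where $A$ is chosen below. We work on the events of Lemmas A.1 and A.2. Off these events, the source replaces any example outside $\mathcal Z_0$ by $(e_0,+1)$. With $S=c\sqrt k$, we have
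$$S\le yf_{\bar W}(y\bar x)\le C_1S\qquad(y=\pm1),$$
where $c$ and $C_1$ do not depend on $A$.

Let $\mathcal V$ be the span of $25m$ further coordinate vectors, and let $M$ be the restriction of $\bar W_1$ to $\mathcal V$. The first phase does not change these columns. So $M$ satisfies the hypotheses of Lemma A.3 with probability $1-o(1)$. Put $z=\bar W_1\bar x$ and $r=\mu/m$.

**The gates are locally constant.** Suppose that
$$\|W-\bar W\|\le r,\qquad x\in\mathrm{span}(\bar x,\mathcal V),\qquad \|x-y\bar x\|\le2r. \tag{3}$$
The matrix $\bar W_1$ has norm at most $12$ on this span, and the other layers have norm at most $5$. Each preactivation therefore differs from its value at $(\bar W,y\bar x)$ by at most $Cr<\mu$, so no gate changes.

It follows that on the region (3), $\Phi_W(x)$ has norm at most $C$ and is $C$-Lipschitz in $W$. The score changes by at most $C\sqrt m\,r\le1$, so
$$S-1\le yf_W(x)\le C_1S+1. \tag{4}$$

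**The squared gradient norm is quadratic.** Take the gates and backward vectors at $(\bar W,y\bar x)$. Set $J_1=E_y$ and $J_l=D_l\bar W_lJ_{l-1}$, and define
$$\beta_y=\|b_1\|^2,\qquad H_y=\sum_{l=2}^L\|b_l\|^2J_{l-1}^\top J_{l-1}.$$
The term $l=2$ gives $H_y\succeq E_y/4$. The norm bounds give $\beta_y\le C_0$ and $H_y\preceq C_0E_y$, with $C_0$ depending only on $L$.

For $w\in\mathcal V$ with $\|w\|\le r$, the input $y\bar x+w$ has $h_l=J_l(yz+Mw)$. Since $\|\Phi\|^2=\sum_l\|b_l\|^2\|h_{l-1}\|^2$, we get
$$\|\Phi_{\bar W}(y\bar x+w)\|^2=\Psi_y(w).$$

**Two rounds evaluate $\Psi_y$.** Given such a $w$, the source presents $x=(y\bar x+w)/\sqrt{1+\|w\|^2}$ with label $y$, twice in succession. This example lies in $\mathcal Z_0$.

Choose $A$ so that $S\ge(A_1+3)\log m$. By (4), a step taken in the region (3) has $g_t\le e^{1-S}$, so for large $m$ it has length at most $e^{-S}$. By induction, during $m^2$ such rounds the weights stay within $m^2e^{-S}\le r$ of $\bar W$.

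Let $s,s'$ be the two scores, and let $g=1/(1+e^{ys})$. By (1) and the Lipschitz bound,
$$\frac{y(s'-s)}{\theta g}=\|\Phi_{\bar W}(x)\|^2+O(m^2e^{-S})=\frac{\Psi_y(w)}{1+\|w\|^2}+O(m^{-A_1-1}).$$
By (4), both predicted probabilities are at distance at least $e^{-C_1S-2}$ from $\{0,1\}$. The feedback therefore determines the left side with error $O(e^{2C_1S}/q)$. Since $S=O(\log m)$, a resolution $q\ge m^C$ gives $\Psi_y(w)$ with error at most $m^{-A_1}$.

The source can thus run the algorithm of Lemma A.3, and it obtains $v\in\mathcal V$ in $O(m\log m)$ rounds.

**Learning stops.** From now on, the source alternates between the two examples
$$\Big(\frac{y\bar x-2v}{\|y\bar x-2v\|},\ y\Big),\qquad y=\pm1.$$
They lie in $\mathcal Z_0$, because $\langle e_0,\bar x\rangle=1/2$, $v\perp e_0$ and $\|y\bar x-2v\|^2=1+4\|v\|^2\le4$. For the current weights and every $j$,
$$\big(W_1(y\bar x-2v)\big)_j\le yz_j-2|z_j|+\mu/4+2r\le-\mu/2 .$$
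Hence $b_1=0$ and $h_l=0$ for all $l\ge1$. The score and the entire gradient vanish, so the weights never change again. ∎

### A.3 Proof of Theorem 3.3

Run the first phase with $k=\lfloor N'/4\rfloor$, and then repeat the example $(x_{-\xi},+1)\in\mathcal Z_0$. By Lemma A.1, its score starts at or below $-c\sqrt k$.

While $\|W-W^{(0)}\|\le m^{-1/4}$, each step has length at most $2\theta\sqrt{L/m}$. By (1), it raises the score by at most $4\theta L\le4$. The weights remain in this ball for at least $\sqrt k$ steps, because $C\log k+2\sqrt k\le m^{1/4}$. Since $n-2k\ge\sqrt k$, there are $\Omega(\sqrt k)$ mistakes. ∎

## B Proof of Results in Section 4

Let $h(x)$ be the last hidden layer at initialization. Then $f_0(x)=\langle a,h(x)\rangle$, where $a\sim N(0,I_m)$ is independent of the hidden layers. We use three published results, each for fixed unit vectors $x,x'$.

- **Daniely et al. (2016, Theorem 3).** If $\epsilon\le c/L$ and $m\ge CL^2\epsilon^{-2}\log(L/\delta)$, then with probability at least $1-\delta$,
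$$|\langle h(x),h(x')\rangle-\Sigma(\langle x,x'\rangle)|\le\epsilon.$$
- **Arora et al. (2019, Theorem 3.1), in our parameterization.** If $m\ge CL^6\epsilon^{-4}\log(L/\delta)$, then with probability at least $1-\delta$,
$$|2\langle\Phi_0(x),\Phi_0(x')\rangle-\langle h(x),h(x')\rangle-\Theta_L(\langle x,x'\rangle)|\le L\epsilon.$$
- **Cao and Gu (2019, Lemma 4.1).** Let $\tau\le cL^{-6}(\log m)^{-3/2}$. With probability at least $1-CL^2e^{-cm\tau^{2/3}L}$, all $W,W'$ within distance $\tau$ of $W^{(0)}$ satisfy
$$|f_{W'}(x)-f_W(x)-\langle\nabla f_W(x),W'-W\rangle|\le C\tau^{4/3}L^3\sqrt{m\log m}.$$

**Lemma B.1.** *Let $\epsilon\in(0,1)$, $u\ge1$ and $\Gamma(\epsilon)=(CL\log m/\epsilon)^C$. If $m\ge u\,\Gamma(\epsilon)$, then for fixed unit vectors $x,x'$, with probability at least $1-e^{-u}$:*

1. *$\langle h(x),h(x')\rangle$ is within $\epsilon$ of $\Sigma(\langle x,x'\rangle)$, and $\langle\Phi_0(x),\Phi_0(x')\rangle$ is within $\epsilon$ of $K(\langle x,x'\rangle)$;*
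2. *$\|\Phi_W(x)-\Phi_0(x)\|\le\epsilon$ whenever $\|W-W^{(0)}\|\le1/\Gamma(\epsilon)$.*

*Proof.* Part 1 follows from the first two results. For part 2, take $\tau=(\epsilon/(CL\log m))^9$, and let $\|W-W^{(0)}\|\le\tau/2$ and $\|U\|=\tau/2$. Apply the third result to the pairs $(W,W+U)$, $(W^{(0)},W+U)$ and $(W^{(0)},W)$. The function values cancel, leaving
$$|\langle\Phi_W(x)-\Phi_0(x),U\rangle|\le C\tau^{4/3}L^3\sqrt{\log m}.$$
Maximizing over $U$ gives $\|\Phi_W(x)-\Phi_0(x)\|\le C\tau^{1/3}L^3\sqrt{\log m}\le\epsilon$. ∎

### B.1 Proof of Proposition 4.2

Apply Lemma B.1 with $\epsilon=\gamma^2/32$ to all $n^2$ pairs of inputs, with total failure probability $e^{-u}/2$. Condition (2) permits this, and it also gives $25R/\sqrt m\le1/\Gamma(\epsilon)$. This proves (R3). It proves (R1) as well, because $\|\Phi_p\|^2\ge\gamma^2-\epsilon$ and $K(1)+\epsilon\le L$.

For (R2), condition on hidden layers for which $\|h(x_t)\|\le2$ for all $t$. Put
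$$h_p=\sum_tp_ty_th(x_t),\qquad Z=\sup_p\frac{|\langle a,h_p\rangle|}{\max\{\|h_p\|,\gamma/2\}}.$$
The variable $Z$ is a $1$-Lipschitz function of $a$, and
$$\mathbb EZ\le\frac2\gamma\,\mathbb E\max_t|\langle a,h(x_t)\rangle|\le\frac{C\sqrt{\log(en)}}\gamma.$$
By Gaussian concentration, $Z\le R$ with probability at least $1-e^{-u}/2$. Since $h_p$ is the last block of $\Phi_p$, (R1) gives $\max\{\|h_p\|,\gamma/2\}\le\|\Phi_p\|$. This proves (R2). ∎

### B.2 Proof of Proposition 4.3

Take a $1/m$-net of the sphere with at most $(3m)^d$ points, and let $\epsilon=c\gamma^2/\sqrt L$. By (2), with probability at least $1-\delta$:

- the conclusions of Lemma B.1 hold for all pairs of net points;
- $|f_0|\le C\sqrt{d\Lambda}$ on the net;
- $\|W_1^{(0)}\|_2\le5$.

As in Gao et al. (2019), we treat a small change of the input as a change of the weights. Given a unit vector $x$, let $\tilde x$ be a nearest net point. Choose a rotation $Q$ with $Q\tilde x=x$ and $\|Q-I\|\le2/m$, and put $W^Q=(W_1Q,W_2,\dots,W_L)$. Then
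$$\|W^Q-W^{(0)}\|\le\|W-W^{(0)}\|+10/m.$$

The network $W$ at $x$ and the network $W^Q$ at $\tilde x$ have the same output, hidden layers and backward vectors. Their normalized gradients differ only by $b_1(x-\tilde x)^\top$. For $\|W-W^{(0)}\|\le1/(2\Gamma(\epsilon))$, we therefore have
$$\|\Phi_W(x)-\Phi_0(\tilde x)\|\le\epsilon+2\sqrt L/m\le2\epsilon.$$
This gives (R3) for every $x$. By (1), we also have $|f_0(x)-f_0(\tilde x)|\le20\sqrt{L/m}\le1$.

The function $\kappa$ is $1$-Lipschitz and $\kappa'$ is $\frac12$-Hölder. The recursion for $K$ then gives $|K(\rho)-K(\rho')|\le CL^2|\rho-\rho'|^{1/2}$. Thus, for all unit vectors $x,x'$,
$$|\langle\Phi_0(x),\Phi_0(x')\rangle-K(\langle x,x'\rangle)|\le C\sqrt L\,\epsilon+CL^2m^{-1/2}\le\gamma^2/2.$$
This proves (R1). Finally, $\sup|f_0|\le C\sqrt{d\Lambda}\le R\gamma/2\le R\|\Phi_p\|$, which proves (R2). ∎

## C Proof of Technical Lemmas

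### C.1 Proof of Lemma 5.1

Define
$$\Delta_t=\sqrt m\,(W^{(t)}-W^{(0)}),\qquad G_t=\sum_{i\le t}g_i,\qquad V_t=\theta\sum_{i\le t}g_iy_i\Phi_0(x_i).$$
Assume inductively that $\|\Delta_i\|\le25R$ for all $i<t$, and put $\bar\Delta=\max_{j\le t}\|\Delta_j\|$.

For $j\le t$, (R1) gives $\|V_j\|\ge\theta\gamma G_j/2$. By (R3), $\|V_j-\Delta_j\|\le\theta\gamma G_j/32\le\|V_j\|/16$. Therefore
$$\|V_j\|\le2\bar\Delta,\qquad \theta\gamma G_j\le4\bar\Delta. \tag{5}$$

For $i\le t$, (1) and (R3) give
$$\big|s_i-f_0(x_i)-\langle\Phi_{W^{(i-1)}}(x_i),\Delta_{i-1}\rangle\big|\le\gamma\bar\Delta/16.$$
Also $\theta\|\Phi_{W^{(i-1)}}(x_i)\|^2\le2\theta L\le2$. Expanding the SGD step, we obtain
$$\|\Delta_i\|^2-\|\Delta_{i-1}\|^2\le2\theta g_i\big(y_is_i-y_if_0(x_i)+\gamma\bar\Delta/16+1\big).$$

Since $g_i\le e^{-y_is_i}$, we have $g_i(y_is_i-\log n)\le1/n$. Sum over $i\le j$, and use (R2), (5) and $R\ge\log(en)/\gamma$:
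$$\|\Delta_j\|^2\le2\theta G_j\log(en)+2\theta+2R\|V_j\|+\frac{\theta\gamma G_j\bar\Delta}8\le12R\bar\Delta+1+\frac{\bar\Delta^2}2.$$
Maximizing over $j\le t$ and using $R\ge1$ gives $\bar\Delta\le25R$, which closes the induction. The bound on $G_n$ follows from (5). ∎

### C.2 Proof of Lemma A.1

Let $\epsilon=k^{-4}$. Apply Lemma B.1 with $u=3k$ to all pairs from the fixed set
$$X=\{x_i^\pm:i\le k\}\cup\{\pm x_\xi:\xi\in\{\pm1\}^k\}.$$
Our assumptions on $k$ and $m$ ensure $\Gamma(\epsilon)\le m^{1/4}$, so part 3 follows.

The first phase is a fixed sequence from $\mathcal Z_0$. Proposition 4.2 with $u=\log k$, together with Lemma 5.1, gives $\|W^{(t)}-W^{(0)}\|\le Cm^{-1/2}\log k$ for all $t\le2k$. This proves part 1. By (1), it also gives
$$|f_{W^{(t)}}(x)-f_0(x)|\le C\log k\qquad(x\in X,\ t\le2k). \tag{6}$$

**The source recovers the initial scores.** With probability at least $1-1/k$, all $|f_0(x_i^\pm)|$ are at most $C\log k$. By (6), so are all $|s_t|$, after enlarging $C$. A resolution $q\ge k^C$ therefore determines each $s_t$ and $g_t$ to within $\epsilon$. By (1) and Lemma B.1,
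$$s_t=f_0(x_t)+\theta\sum_{j<t}g_jK(\langle x_j,x_t\rangle)+O(k\epsilon).$$
So the source can compute, with error $O(k^{-3})$, each of the numbers
$$\omega_i=f_0(x_i^+)-f_0(x_i^-)=\langle a,d_i\rangle,\qquad d_i=h(x_i^+)-h(x_i^-).$$
It takes $\xi_i$ to be the sign of its estimate.

Now condition on the hidden layers. We have $\langle x_i^+,x_i^-\rangle=0$, and the inner products between points with different indices all equal $1/2$. Hence the Gram matrix $P$ of the $d_i$ satisfies
$$\|P-\nu I\|_2\le4k\epsilon,\qquad \nu=2(1-\Sigma(0))>0.$$
Since $\omega\sim N(0,P)$, with probability at least $1-C/k$ we have
$$\min_i|\omega_i|\ge k^{-2},\qquad \|\omega\|_1\ge ck,\qquad \|\omega\|\le C\sqrt k.$$
In particular, $\xi=\mathrm{sign}(\omega)$.

**The signs add up to a large score.** Let $x=y\,x_{y'\mathrm{sign}(\omega)}$ and $\zeta_i=\langle d_i,h(x)\rangle$. We have
$$\langle x_i^\pm,x\rangle=\frac{y}{2\sqrt2}\Big(1\pm\frac{y'\,\mathrm{sign}(\omega_i)}{\sqrt k}\Big),$$
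and $c\le\Sigma'\le1$ on $[-3/4,3/4]$. Thus $\zeta_i=yy'\alpha_y\,\mathrm{sign}(\omega_i)+O(\epsilon)$, where $\alpha_y\in[c/\sqrt k,\ 1/\sqrt k]$ does not depend on $i$.

Given $\omega$, the variable $f_0(x)$ is Gaussian. Its variance is at most $\|h(x)\|^2\le2$, and its mean is
$$\omega^\top P^{-1}\zeta=yy'\alpha_y\|\omega\|_1/\nu+O(k\epsilon\|\omega\|).$$
It follows that $c\sqrt k\le yy'f_0(x)\le C\sqrt k$, except with probability $Ce^{-ck}$. Together with (6), this proves part 2. ∎

### C.3 Proof of Lemma A.2

The bounds on $\|\bar W_l\|_2$ follow from the Gaussian singular value bound and part 1 of Lemma A.1.

**Backward vectors at initialization.** Fix a unit input. Let $\mathcal E_l$ be the space of vectors that are supported on the active units of layer $l$ and orthogonal to $h_l$. The vector $b_{l+1}$ depends on $W_{l+1}$ only through $W_{l+1}h_l$.

Condition on this product and on the other layers. The projection of $b_l$ onto $\mathcal E_l$ is then an isotropic Gaussian vector. Its variance in each direction is $2\|b_{l+1}\|^2/m$, or $1/m$ if $l=L-1$. Given $h_{l-1}\ne0$, the number of active units in layer $l$ is $\mathrm{Binomial}(m,1/2)$. Binomial and chi-square tail bounds now show that, with probability at least $1-Ce^{-cm}$,
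$$\|b_l\|^2\ge1/3\quad\text{for all }l,\qquad 0.99\le\|h_1\|\le1.01.$$

**Backward vectors after the first phase.** For $2\le l<L$, the rescaled preactivation $\sqrt{m/2}\,z_{l,j}$ is itself the output of a correctly initialized network of depth $l$. Its first backward vector is $2^{-1/2}\,\partial z_{l,j}/\partial z_1$, where derivatives are taken with the gates fixed.

Apply the preceding estimate, and Lemma B.1 with $\epsilon=0.01$ and $u=\sqrt m$, to the full network and to all these subnetworks, at all $2^{k+1}$ inputs $\pm x_\xi$. The union bound has $e^{O(\log^2m)}$ terms, so it fails with probability $o(1)$.

By part 1 of Lemma A.1, $\|\bar W-W^{(0)}\|\le1/\Gamma(0.01)$. The first two blocks of a normalized gradient are $b_1x^\top$ and $b_2h_1^\top$. Hence, for the network $\bar W$ at $\pm\bar x$,
$$\|h_1\|\le1.02,\qquad \|b_2\|\ge\tfrac12,\qquad \|\partial z_{l,j}/\partial z_1\|\ge\tfrac12\quad\text{for all hidden units }(l,j). \tag{7}$$
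The last bound is trivial for $l=1$. We also get $\|\bar W_1\bar x\|^2=\|h_1(\bar x)\|^2+\|h_1(-\bar x)\|^2\le4$.

**No preactivation is small.** The column $W_1^{(0)}e_*$ is neither used nor changed in the first phase. Condition on all other initial weights. This fixes $\xi$ and $\bar W_2,\dots,\bar W_L$. The vector $z_1=\pm\bar W_1\bar x$ then has independent Gaussian coordinates of variance $1/m$.

Fix a unit $(l,j)$ and a coordinate $i$, and vary only $z_{1,i}$. Apart from finitely many points, the line splits into at most $(m+1)^L$ intervals on which all gates are constant. Indeed, each layer cuts each existing interval at no more than $m$ points. On each interval $z_{l,j}$ is affine. So the set on which
$$|z_{l,j}|<\mu\quad\text{and}\quad|\partial z_{l,j}/\partial z_{1,i}|\ge\frac1{2\sqrt m} \tag{8}$$
has length at most $4\mu\sqrt m\,(m+1)^L$. The density of $z_{1,i}$ is at most $\sqrt m$.

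Sum over $i$, the hidden units and the two signs. The probability that (8) ever occurs is at most $8L\mu m^3(m+1)^L=O(1/m)$. Under (7), a preactivation with absolute value below $\mu$ would imply (8) for some $i$. ∎

### C.4 Proof of Lemma A.3

Put $r=\mu/m$. The function $t\mapsto\Psi_y(tw)$ is quadratic. For $\|w\|\le3$, evaluations at $0$ and $\pm rw/3$ therefore give $\Psi_y(w)$ with error $Cm^{-A_1}/r^2$.

Central differences are exact for quadratics. So for $\|w\|\le2$, we obtain $\nabla\Psi_y(w)$ from $O(m)$ evaluations, with error at most
$$\epsilon'=C\sqrt m\,m^{-A_1}/r^2.$$
In the same way we obtain the product $T_yw=\frac12(\nabla\Psi_y(w)-\nabla\Psi_y(0))$, where $T_y=\beta_yI+M^\top H_yM$.

**Finding $\beta_y$.** The matrices $M^\top H_yM$ and $M^\top E_yM$ have the same kernel, which contains $\ker M$. Since $H_y\succeq E_y/4$ and $MM^\top\succeq16I$, the nonzero eigenvalues of $M^\top H_yM$ are at least $4$. Thus $\beta_y$ is the smallest eigenvalue of $T_y$, and all other eigenvalues lie in $[\beta_y+4,\ C_*]$, where $C_*=101C_0$.

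Let $w_0$ be the first coordinate vector. Its projection onto the row space of $M$ has norm at most $\|Mw_0\|/4\le1/2$. So its projection onto the $\beta_y$-eigenspace has squared norm at least $3/4$. Consider the power iteration
$$w_j=\big(I-T_y/(2C_*)\big)^jw_0.$$
It satisfies $2^{-j}\le\|w_j\|\le1$ and
$$0\le\frac{w_j^\top T_yw_j}{\|w_j\|^2}-\beta_y\le C_*(1-2/C_*)^{2j}.$$

Choose $j=O(\log m)$ so that the right side is at most $r/2$. The iteration matrix has norm at most $1$, so inexact products change $w_j$ by $O(j\epsilon')$. They change the quotient by $O(j4^j\epsilon')$. The number $4^j$ is polynomial in $m$ and does not depend on $A_1$. For a large enough $A_1$, we therefore obtain $\beta_y$ to within $r$.

**Solving for $v$.** We have $H_y=E_yH_yE_y$, $E_y(yz)=E_y|z|$ and $E_1+E_{-1}=I$. With $H=H_1+H_{-1}$, it follows that
$$F(v):=\sum_{y=\pm1}\big[\Psi_y(-v)-\beta_y(1+\|v\|^2)\big]=(Mv-|z|)^\top H\,(Mv-|z|),\qquad I/4\preceq H\preceq C_0I.$$
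The gradient of $F$ on the ball $\|v\|\le2$ is now available with error $O(\epsilon'+r)$.

Let $v^*=M^\top(MM^\top)^{-1}|z|$. Then $Mv^*=|z|$ and $\|v^*\|\le1/2$. On the row space of $M$, the Hessian of $F$ has its spectrum in $[8,\ 200C_0]$. Exact gradient descent from $0$, with step size $1/(200C_0)$, stays in that space and in the unit ball. It comes within $\mu/160$ of $v^*$ in $O(\log m)$ steps.

The iteration is nonexpansive on all of $\mathbb R^{25m}$. Inexact gradients therefore add an error of $O((\epsilon'+r)\log m)$, which is at most $\mu/160$ for large $A_1$ and $m$. The output satisfies $\|v-v^*\|\le\mu/80$. Hence $\|v\|\le3/4$ and $\|Mv-|z|\|\le\mu/8$.

Both stages use $O(\log m)$ gradients, for a total of $O(m\log m)$ evaluations. ∎
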